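# Two Eigenspaces, One Inner Product: A Simpler Proof of Rank Capacity

Claude

*Autonomous unpublished manuscript*

## Abstract

A rank-$R$ degree-2 unit adds $R$ products of linear forms to an affine function of its input bits. The main theorem of *Pairs or Bits* (Anonymous, 2027) says which degree-2 polynomials such a unit realizes with real parameters: those whose pair-coefficient matrix, for some choice of diagonal, has at most $R$ eigenvalues of each sign. We prove the full theorem in two paragraphs, with no lemmas, from the spectral theorem. The simplest earlier argument we know matches positive with negative eigenvalues, treats the unmatched ones separately, and counts the products. One identity between vectors of length $R$ replaces those three steps. The ingredients are classical, and the saving over that argument, which is already short, is modest.

## 1 Introduction

A unit that multiplies its inputs pays for every product, so one wants to know how many products a given target needs. Anonymous (2027, Theorem 3.4) answers this for one-bit inputs and real parameters. The proof there turns the question into rank minimization for a non-symmetric matrix. It then solves that problem by a dimension count and a block construction.

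**The inner product.** We keep the unit in the form in which it is given. Its $R$ products add up to one inner product $\langle Ax,Bx\rangle$ in $\mathbb R^R$. The theorem then says that the positive and the negative eigenspace of a quadratic form must each fit in $\mathbb R^R$, and that nothing more is required.

**Two directions.** If the form equals $\langle Ax,Bx\rangle$, then $A$ is injective on each eigenspace, so each fits. If each fits, the form is $\|Ux\|^2-\|Vx\|^2$ with $Ux,Vx\in\mathbb R^R$, and we take $A=U+V$ and $B=U-V$.

**Contributions.** The theorem is not ours, and Section 2 credits each ingredient. **Proof.** We arrange those ingredients so that the construction needs no matching, no leftover case and no count (Theorem 3.2, proved in full in Appendix A). **Comparison.** Section 4 lists what is removed. A six-input example shows that the square roots that remain cannot be avoided (Proposition 3.3).

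## 2 Background

**Notation.** The cube is $\{0,1\}^n$, and $e_i$ is the $i$th standard basis vector. By the spectral theorem (Horn & Johnson, 2013), a real symmetric matrix $S$ has an orthonormal basis of eigenvectors $v_k$ with real eigenvalues $\lambda_k$, so

$$x^\top Sx=\sum_{k=1}^n\lambda_k\,(v_k^\top x)^2. \tag{1}$$

The *positive eigenspace* $E_+(S)$ is the span of the $v_k$ with $\lambda_k>0$, and the *negative eigenspace* $E_-(S)$ is the span of those with $\lambda_k<0$. Their dimensions are $n_+$ and $n_-$, and $\operatorname{MaxIn}(S)=\max(n_+,n_-)$.

### 2.1 Sums of products: the fixed-matrix problem

On $\mathbb R^n$, the least number of products of linear forms that sum to $x^\top Sx$ is $\operatorname{MaxIn}(S)$. The lower bound goes back to Witsenhausen (see Graham & Pollak, 1971; Kratzke et al., 1988). We use it in the injectivity form given by Yabe (2015, Lemma 3.1). The Hermitian version of the equality is the Hermitian rank formula of Gregory et al. (1999).

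Two recent papers prove the real equality: Arefin et al. (2026, Theorem 4.6) and Fatima & Shaska (2026, equation 3.1). Both attain the bound by pairing eigendirections of opposite sign and spending one product on each direction left over. The second is the simplest complete proof we know, and it is our benchmark.

Both papers also contain, for other purposes, a device used below. Arefin et al. pass to a difference of two Gram matrices for their *lower* bound. Fatima & Shaska pad lists of eigenvalues with zeros when they study approximation. The substitution $A=U+V$, $B=U-V$ is folklore.

### 2.2 One-bit inputs: the free diagonal

On the cube a square is linear, so the target does not determine the diagonal of the form. Factorization machines likewise discard the diagonal (Rendle, 2010; Prillo, 2017), and Lin et al. (2019) study the variant with two independent factors. The characterization that minimizes $\operatorname{MaxIn}$ over the diagonal is due to Anonymous (2027).

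## 3 The unit as an inner product

### 3.1 The unit and its targets

We stack the factors $a_r^\top$ and $b_r^\top$ of Anonymous (2027, Definition 3.1) as the rows of two matrices. This changes only the notation.

**Definition 3.1 (rank-$R$ unit).** *For $R\ge1$, $\beta\in\mathbb R$, $w\in\mathbb R^n$ and $A,B\in\mathbb R^{R\times n}$, let*

$$g(x)=\beta+w^\top x+\sum_{r=1}^R(a_r^\top x)(b_r^\top x)=\beta+w^\top x+\langle Ax,Bx\rangle .$$

*The unit* realizes *$f$ when $g$ and $f$ agree on the cube.*

A real multilinear polynomial of degree at most 2 has the form

$$f(x)=c_0+c^\top x+\tfrac12\,x^\top S_f\,x,$$

where $S_f$ is symmetric with zero diagonal and $(S_f)_{ij}$ is the coefficient of $x_ix_j$.

### 3.2 Rank capacity

Each sign has its own allowance of $R$ dimensions. That is why the answer is a maximum and not a sum.

**Theorem 3.2 (rank capacity; Anonymous, 2027, Theorem 3.4).** *Let $f$ be a real multilinear polynomial of degree at most 2, let $R\ge1$, and put*

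$$\rho(f)=\min_{D\text{ diagonal}}\operatorname{MaxIn}(S_f+D).$$

*Some rank-$R$ unit realizes $f$ if and only if $\rho(f)\le R$.*

**Scope.** As in the original, the parameters are real and the statement concerns $g$ before any threshold. The proof builds the unit from a suitable $D$ and gives no method for finding one.

**Does the free diagonal spare us the square roots?** The construction takes square roots of eigenvalues, and one might hope that a good diagonal allows a rational construction. It does not.

**Proposition 3.3 (no rational shortcut).** *The polynomial*

$$f=(x_1x_2+x_1x_3+x_2x_3)-2(x_4x_5+x_4x_6+x_5x_6)$$

*has $\rho(f)=1$, but no rank-1 unit with rational parameters realizes it.*

## 4 Comparison

### 4.1 Step by step: what is removed?

Table 1 places the proof beside the original and the benchmark.

Table 1: The steps of three proofs. Fatima & Shaska treat a fixed matrix, so their argument needs a step for the cube before it yields Theorem 3.2.

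| step | Anonymous (2027) | Fatima & Shaska (2026) | Appendix A |
|---|---|---|---|
| from the cube to a matrix | uniqueness of multilinear expansions, then rank minimization | to be supplied | one second difference |
| necessity | a kernel meets an eigenspace | a kernel meets an eigenspace | $A$ is injective on each eigenspace |
| construction | $2\times2$ blocks with a skew entry, a determinant check, conjugation | pair squares and factor each pair | one vector identity |
| unmatched eigenvalues | separate $1\times1$ blocks | separate products | no separate case |
| number of products | $\min(n_+,n_-)+\lvert n_+-n_-\rvert$ | the same count | $R$ by construction |

The saving is in the last three rows. The earlier proofs build products one at a time and then determine how many they have built. Here both squared norms live in $\mathbb R^R$ from the start. One formula therefore covers definite, indefinite and singular forms, as well as any $R$ larger than necessary.

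### 4.2 The margin: where does the saving stop?

Relative to the original, both lemmas disappear, along with the rank minimization and the block computation. Relative to the benchmark the gain is smaller. Our necessity argument is the classical dimension count in Yabe's wording, and our identity, read coordinate by coordinate, gives the products that Fatima & Shaska obtain. We claim a simpler verification of those products, not a new principle. The comparison covers the arguments described above and does not extend to the proof of Gregory et al. (1999), which we have not examined.

## 5 Conclusion

A rank-$R$ unit with real parameters realizes a degree-2 target exactly when, for some diagonal, each of the two eigenspaces fits in $\mathbb R^R$. Stated this way, necessity is the injectivity of one map, and sufficiency is the factorization of a difference of two squared norms.

## A Proofs

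**Theorem 3.2.** *Necessity: an injection.* Suppose $g=f$ on the cube. Put $S=A^\top B+B^\top A$, so that $\langle Ax,Bx\rangle=\frac12x^\top Sx$ on $\mathbb R^n$. For $i\ne j$, the second difference

$$h(e_i+e_j)-h(e_i)-h(e_j)+h(0) \tag{2}$$

equals $S_{ij}$ for $h=g$ and $(S_f)_{ij}$ for $h=f$, so $S-S_f$ is diagonal. A nonzero $x$ in $E_+(S)$ or in $E_-(S)$ has $\langle Ax,Bx\rangle\neq0$ by (1), hence $Ax\ne0$. Thus $A$ maps each of these spaces injectively into $\mathbb R^R$, and $\rho(f)\le\operatorname{MaxIn}(S)\le R$.

*Sufficiency: an identity.* Choose a diagonal $D$ such that $S=S_f+D$ has at most $R$ eigenvalues of each sign. Let $U$ have the rows $\sqrt{\lambda_k/2}\,v_k^\top$ for $\lambda_k>0$, and $V$ the rows $\sqrt{-\lambda_k/2}\,v_k^\top$ for $\lambda_k<0$, each padded with zero rows to size $R\times n$. By (1),

$$\tfrac12\,x^\top Sx=\|Ux\|^2-\|Vx\|^2=\big\langle (U+V)x,\,(U-V)x\big\rangle .$$

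On the cube $x^\top Dx=\sum_iD_{ii}x_i$. Hence $A=U+V$, $B=U-V$, $\beta=c_0$ and $w_i=c_i-D_{ii}/2$ give $g=f$ there. ∎

**Proposition 3.3.** *Rank fixes the diagonal, then a discriminant.* Let $J$ be the $3\times3$ all-ones matrix. The block-diagonal matrix $J\oplus(-2J)$ agrees with $S_f$ off the diagonal, and its nonzero eigenvalues are $3$ and $-6$, both simple. So $\rho(f)\le1$, and equality holds because $S_f+D$ is never zero.

Suppose a unit with factors $a,b\in\mathbb Q^6$ realizes $f$, and put $M=ab^\top+ba^\top$. By (2), $M$ agrees with $S_f$ off the diagonal, so it is block diagonal with two nonzero $3\times 3$ blocks. Since $\operatorname{rank}M\le2$, each block has rank one. Therefore $M_{11}M_{23}=M_{13}M_{21}$ and $M_{44}M_{56}=M_{46}M_{54}$, which give $M_{11}=1$ and $M_{44}=-2$. Since $M_{14}=0$, the coordinates of $a$ and $b$ satisfy

$$2=M_{14}^2-M_{11}M_{44}=(a_1b_4+a_4b_1)^2-4a_1b_1a_4b_4=(a_1b_4-a_4b_1)^2 .$$

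This is impossible over $\mathbb Q$. ∎
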